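# Average Rényi entropy of random pure states: the sharp error of the one-point formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average Rényi entropy of a random pure state is often obtained from the density of Schmidt eigenvalues by moving the average inside the logarithm. For real ($\beta=1$) and complex ($\beta=2$) states we determine the error of this formula up to absolute constants, for all dimensions $2\le N\le M$ and all orders $1<q\le\infty$. As $M\to\infty$, the error vanishes if and only if $q/M\to0$. For $N=M$ we also show that the true average stays within $O(N^{-2/3})$ of the known large $N$ formula, uniformly in $q$. Once $N=M$ exceeds an absolute constant, the true average is smaller for real than for complex states at every $q>1$, by an amount of order $\min\{\sqrt q/N,N^{-2/3}\}$.

## 1. Introduction

Random pure states are the standard benchmark for bipartite entanglement. Let $\mathcal X$ be an $N\times M$ matrix, $2\le N\le M$, with independent centred Gaussian entries of unit variance, real ($\beta=1$) or complex ($\beta=2$). Put $\mathcal W=\mathcal X\mathcal X^\dagger$. The reduced density matrix is $\rho=\mathcal W/\mathrm{Tr}\,\mathcal W$, its eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ are the Schmidt eigenvalues, and its Rényi entropy is $\mathcal S_q=(1-q)^{-1}\ln\mathrm{Tr}\rho^q$. Values at $q=\infty$ are understood as limits.

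Vivo [1] found the exact one-point density $\varrho_{N,M}$ for $\beta=1$ and even $N$. He then evaluated the average entropy as

$$\mathcal S_q^{\rm ann}=\frac1{1-q}\ln\Big[N\int_0^1x^q\varrho_{N,M}(x)\,dx\Big]=\frac{\ln\langle\mathrm{Tr}\rho^q\rangle}{1-q}.\tag{1}$$

From its numerical values he concluded that real states have lower average entropy than complex ones. He also observed that, for $N=M$, the approach to the large $N$ formula of [2],

$$\bar{\mathcal S}_q=\ln N-\frac{\ln\bar s(q)}{q-1},\qquad \bar s(q)=\frac{4^q\,\Gamma(q+1/2)}{\sqrt\pi\,\Gamma(q+2)},\tag{2}$$

worsens as $q$ grows.

However, (1) is an *annealed* average. It is exact in the von Neumann limit $q\to1$, but for $q>1$ Jensen's inequality gives

$$\Delta_q:=\langle\mathcal S_q\rangle-\mathcal S_q^{\rm ann}>0.$$

Our purpose is to find how far (1) can be used, and which of the two conclusions hold for the true average. The closest earlier results are these:

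- The average von Neumann entropy is known exactly in both symmetry classes [3, 4].
- For fixed $q$ and large $N=M$, the Coulomb gas method gives $\mathrm{Var}\,\mathcal S_q\approx q/(2\beta N^2)$ [2], which suggests $\Delta_q\approx q(q-1)/(4\beta N^2)$. At fixed $q$, the use of (1) is a common step [5].
- For complex states with $N=q=2$, the true average was computed in [6] and found to be close to (1).
- Annealed and quenched free energies of matrix models are known to separate at low temperature, in particular in the Airy limit [7, 8].

We know of no earlier two-sided estimate that is uniform in the parameters. Below, $c$ and $C$ are positive absolute constants that may change from line to line, subscripts indicate further dependence, and $f\asymp g$ means $cg\le f\le Cg$.

**Theorem 1.** *For $\beta=1,2$, all $2\le N\le M$ and all $1<q\le\infty$,*

$$\Delta_q\asymp\ln(1+\Phi),\qquad \Phi=\min\Big\{\frac{q^2(q-1)}{M^2},\ \frac{q(q-1)}{\sqrt{NM^3}},\ \frac{q-1}M,\ N\Big\}.$$

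The four regimes meet at $q=\sqrt{M/N}$, $\sqrt{NM}$ and $NM+1$. Along any sequence with $M\to\infty$, we have $\Delta_q\to0$ exactly when $q/M\to0$. The range of validity of (1) is therefore set by the larger subsystem alone.

**Theorem 2.** *Let $N=M$, $1<q\le\infty$ and $\epsilon_q=\min\{\sqrt q/N,\,N^{-2/3}\}$.*

*(a) For $\beta=1,2$ and all $N\ge2$, $\ |\langle\mathcal S_q\rangle-\bar{\mathcal S}_q|\le C\epsilon_q$.*

*(b) There is an absolute constant $N_0$ such that $\langle\mathcal S_q\rangle_{\beta=2}-\langle\mathcal S_q\rangle_{\beta=1}\asymp\epsilon_q$ for $N\ge N_0$.*

*(c) For $\beta=1,2$, if $N\to\infty$ and $q/(\beta N)\to\sinh v$ with $0<v<\infty$, then*

$$\Delta_q\to2\ln\cosh\frac v2+\frac v{\sinh v}-1 .$$

Section 2 prepares estimates at the upper edge of the spectrum that are uniform in $M/N$. Theorem 1 is proved in Section 3 and Theorem 2 in Section 4. It suffices throughout to treat finite $q$. Section 5 contains our conclusions.

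## 2. Wishart–Laguerre eigenvalues near the upper edge ($\beta=1,2$)

The eigenvalues $x_1\ge\dots\ge x_N$ of $\mathcal W$ have density proportional to

$$\prod_ix_i^{\beta(M-N+1)/2-1}e^{-\beta x_i/2}\prod_{i<j}|x_i-x_j|^\beta .$$

The variable $\tau=\mathrm{Tr}\,\mathcal W/(NM)$ is independent of $\rho$ and has a Gamma law with mean $1$ and shape $\beta NM/2$. We put

$$\Lambda=(\sqrt N+\sqrt M)^2,\qquad \xi_i=x_i/\Lambda=e^{u_i},\qquad u_+=\max(u_1,0),\qquad Z_q=\sum_i\xi_i^q .$$

The relevant scales are

$$w=\sqrt{N/M},\qquad\sigma=N^{-1/6}M^{-1/2},\qquad m(\ell)=(\ell/\sigma)^{3/2}=Mw^{1/2}\ell^{3/2}.$$

They satisfy $\sigma\le w\le1$ and $m(w)=N$. We also write

$$\phi(q)=\min\{q^2\sigma^3,q/M\}=\frac q{NM}\min\{qw,N\},\qquad L(q)=\ln(1+\phi(q)),$$

and $\|Y\|_r=\langle|Y|^r\rangle^{1/r}$ for $1\le r<\infty$.

We use four known bounds. The first two hold for $0<\varepsilon\le1$ [9, Theorem 2], and the third for $t>0$ [10, Section 6.2]:

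$$\begin{aligned}
\mathrm{Prob}[\xi_1\ge1+\varepsilon]&\le C\exp\big(-c\min\{m(\varepsilon),\sqrt{NM}\,\varepsilon\}\big),\\
\mathrm{Prob}[\xi_1\le1-\varepsilon]&\le C\exp\big(-c\min\{m(\varepsilon)^2,NM\varepsilon^2\}\big),\\
\mathrm{Prob}[\sqrt{x_1}\ge\sqrt\Lambda+t]&\le e^{-t^2/2}.
\end{aligned}\tag{3}$$

The fourth follows by integrating the tail bound of [11, Theorem 4.6.1]:

$$\big\|\max_i|x_i/M-1|\big\|_4\le Cw.\tag{4}$$

For $\beta=2$, note that $\mathcal W$ is a compression of a real Wishart matrix with dimensions $2N,M$.

**Lemma 1.** *For $u,p>0$,*

$$\mathrm{Prob}[u_1>u]\le Ce^{-c\,m(u)},\qquad\|u_1\|_r\le C_r\sigma,\qquad\ln\langle e^{pu_+}\rangle\le C+CpL(p).$$

*Proof.* The third bound in (3) gives a tail exponent $cM(e^u-1-u)$, which is at least $c\,m(u)$ for $u\ge w$. The first bound gives the exponent $c\,m(u)$ for $u\le w$. Hence $\mathrm{Prob}[u_1>u]\le Ce^{-cI(u)}$, where $I(u)=\max\{m(u),M(e^u-1-u)\}$. It follows that $\langle e^{cI(u_+)/2}\rangle\le C$. The last claim now follows from

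$$\sup_{u\ge0}\,[pu-cI(u)/2]\le C\min\{(p\sigma)^3,\ p\ln(1+p/M)\}\le CpL(p).$$

It remains to bound the negative part of $u_1$. On $\{\xi_1\ge1/8\}$ it is at most $C(1-\xi_1)_+$, whose norm is at most $C_r\sigma$ by the second bound in (3). On $\{\xi_1<1/8\}$ we have $\tau\le4\xi_1<1/2$, so $|u_1|\le3|\ln\tau|$. Finally, $\|\ln\tau\|_r\le C_r(NM)^{-1/2}\le C_r\sigma$. ∎

Let $\mu$ be the Marchenko–Pastur measure of mass $N$,

$$d\mu=\frac{\Lambda\sqrt{(1-\xi)(\xi-\xi_-)}}{2\pi\xi}\,d\xi\quad\text{on }[\xi_-,1],\qquad1-\xi_-=\frac{4w}{(1+w)^2}\in[w,4w].$$

Its density is at most $C\sigma^{-3/2}\sqrt{(1-\xi)/\xi}$. It is at least $c\sigma^{-3/2}\sqrt{1-\xi}$ when $0\le1-\xi\le w/2$. Therefore $\bar Z_q=\int\xi^qd\mu$ satisfies

$$\bar Z_q\le C(q\sigma)^{-3/2}\quad(q\ge1),\qquad\bar Z_q\asymp(q\sigma)^{-3/2}\quad(qw\ge1).\tag{5}$$

Next define

$$k(z)=\sum_i\frac{\xi_i}{z-\xi_i},\qquad\bar k(z)=\int\frac{\xi\,d\mu}{z-\xi}=\frac{\Lambda z-M-N-D}2,\qquad D=\Lambda\sqrt{z-1}\sqrt{z-\xi_-},$$

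and put

$$g=k-\bar k,\qquad Q=(k+N)(k+M)-\Lambda zk=g(g-D).$$

For nonreal $z$ and a bounded function $G$ with bounded gradient, integration by parts gives the loop equation

$$\Big\langle\Big[\frac\beta2Q-\Big(1-\frac\beta2\Big)zk'(z)\Big]G\Big\rangle=-\Big\langle\sum_i\frac{z\xi_i}{z-\xi_i}\frac{\partial G}{\partial\xi_i}\Big\rangle.\tag{6}$$

The next lemma adapts the method of Bourgade, Mody and Pain [12].

**Lemma 2.** *Let $\mathrm{Im}\,z>0$, and suppose that $\arg z\ge\pi/8$ or $\pi/8\le\arg(z-1)\le7\pi/8$. Then $\|g(z)\|_r\le C_r|z|/\mathrm{Im}\,z$.*

*Proof.* Put $\eta=\mathrm{Im}\,z/|z|$ and $B=|g|+|D|$. We have

$$D-g=\frac{\Lambda z}2-\frac{M-N}2+\frac D2+\sum_i\frac z{\xi_i-z},$$

and every nonzero term on the right has argument in $[\arg z,\pi]$. If $\arg z\ge\pi/8$, project on the bisector of this sector. In the other case $\arg D\in[\pi/16,7\pi/8]$, and we take imaginary parts. Either way $|D-g|\ge c|D|$. Hence $|D-g|\ge cB$ and $|Q|\ge c|g|B$.

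Next, $\mathrm{Im}\,z\sum_i\xi_i|z-\xi_i|^{-2}=-\mathrm{Im}\,k\le B$. Since $\partial Q/\partial\xi_i=(2g-D)z/(z-\xi_i)^2$, this gives

$$|zk'|\le\frac B\eta,\qquad\sum_i\Big|\frac{z\xi_i}{z-\xi_i}\frac{\partial Q}{\partial\xi_i}\Big|\le\frac{2B^2}{\eta^2}.$$

It suffices to consider even $r$. Taking $G=Q^*|Q|^{r-2}$ in (6), we obtain

$$\langle|Q|^r\rangle\le C_r\big\langle(B/\eta)|Q|^{r-1}+(B/\eta)^2|Q|^{r-2}\big\rangle .$$

By Hölder's inequality, $\|Q\|_r\le C_r\|B\|_r/\eta$. On the other hand,

$$\|Q\|_r\ge c\max\{\|g\|_r^2,\ |D|\,\|g\|_r\}\ge c\|g\|_r\|B\|_r .$$

The two bounds together prove the lemma. ∎

Let $\mathcal C$ be the positively oriented boundary of the square with vertices $0$, $1$ and $(1\pm\mathrm i)/2$. Let $F$ be analytic inside $\mathcal C$ and continuous up to it, with $F(z)=O(|z-1|)$. Cauchy's formula gives

$$\sum_i\xi_iF(\xi_i)-\int\xi F\,d\mu=\frac1{2\pi\mathrm i}\oint_{\mathcal C}Fg\,dz+\sum_{\xi_i>1}\xi_iF(\xi_i),\tag{7}$$

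whatever values $F$ takes on $(1,\infty)$. Write $d=|z-1|$. By Lemma 2 and conjugation, $\|g\|_r\le C_r/d$ on the two sides meeting at $1$, and $\|g\|_r\le C_r$ on the other two.

**Lemma 3.** *Let $\mathcal N(\ell)=\#\{i:u_i>-\ell\}$. Then*

$$\|\mathcal N(\ell)\|_r\le C_r(1+m(\ell))\quad(\ell\ge0),\qquad\|Z_q-\bar Z_q\|_r\le C_r\quad(1\le q\le1/\sigma).$$

*Proof.* For $q\ge1$ let $P_q(\xi)=\xi/(1+q^2(\xi-1)^2)$. By Lemma 2,

$$\Big\|\sum_iP_q(\xi_i)-\int P_q\,d\mu\Big\|_r=\frac1q\,\|\mathrm{Im}\,g(1+\mathrm i/q)\|_r\le C_r.\tag{8}$$

The bound on the density of $\mu$ gives $\int P_q\,d\mu\le Cm(1/q)$.

Let $\mathcal N_0(\ell)=\#\{i:|u_i|\le\ell\}$. For $\sigma\le\ell\le1$ we have $\mathcal N_0(\ell)\le C\sum_iP_{1/\ell}(\xi_i)$, so $\|\mathcal N_0(\ell)\|_r\le C_rm(\ell)$. The same bound holds for $\ell>1$, because then $N\le m(\ell)$. Moreover,

$$\mathcal N(\ell)\le\mathcal N_0(\ell)+\sum_{j\ge1}\mathcal N_0(2^j\ell)\,\mathbf 1\{u_1>2^{j-1}\ell\}.$$

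Cauchy–Schwarz and Lemma 1 give the first claim for $\ell\ge\sigma$. Smaller $\ell$ follow by monotonicity.

For the second claim, apply (7) to $F(z)=z^{q-1}-(1+q^2(z-1)^2)^{-1}$, for which $\xi F(\xi)=\xi^q-P_q(\xi)$. On the square, $|z|\le1$ and $\mathrm{Re}\,(z-1)^2\ge0$, so $|F|\le2$. On the sides meeting at $1$ we have $|z|\le1-cd$, and hence $|F|\le C\min\{qd,1/(qd)\}$. The contour integral therefore has norm at most $C_r$. The last sum in (7) is at most $\mathcal N(0)e^{qu_+}$ in modulus, and this has bounded norm when $q\sigma\le1$. Adding (8) completes the proof. ∎

## 3. Error of the annealed Rényi entropy (all $N$, $M$ and $q$)

For a positive random variable $Y$, put $\mathcal G[Y]=\ln\langle Y\rangle-\langle\ln Y\rangle\ge0$. This quantity is scale invariant and additive over independent factors. Hence

$$(q-1)\Delta_q=\mathcal G[\mathrm{Tr}\rho^q]=\mathcal G[Z_q]-\mathcal G[\tau^q].\tag{9}$$

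With $\psi$ the digamma function, the second derivative of $q\mapsto\ln\langle\tau^q\rangle$ is $\psi'(q+\beta NM/2)\le4/(NM)$. So for $q\ge1$,

$$\mathcal G[\tau^q]\le\frac{2q^2}{NM},\qquad0\le\ln\langle\tau^q\rangle\le\frac{2q(q-1)}{NM}.\tag{10}$$

### 3.1. Low orders

Fix $K\ge1$, assume $qw\le K$, and put $\delta=q(q-1)/M$. In this range $\Phi$ is bounded and comparable to its first entry, with constants depending on $K$. So Theorem 1 in this range amounts to

$$c_K\delta^2\le\mathcal G[\mathrm{Tr}\rho^q]\le C_K\delta^2.\tag{11}$$

The two terms on the right of (9) can nearly cancel here. We therefore work directly on the unit sphere of states in $\mathbb R^n$, where $n=\beta NM$. Put

$$y_i=N\lambda_i,\qquad Y=\frac1N\sum_iy_i^q\ge1,\qquad R=\max_i|y_i-1| .$$

Since $\tau y_i=x_i/M$, we have $\tau R\le2\max_i|x_i/M-1|$. Independence, (4) and Lemma 1 then give

$$\|R\|_4\le Cw,\qquad\langle y_1^{4q}\rangle\le(1+w)^{8q}\langle\xi_1^{4q}\rangle\le C_K .$$

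For functions of the Schmidt eigenvalues, the spherical gradients satisfy

$$\nabla F\cdot\nabla G=4\,\mathrm{cov}_\lambda(\partial_iF,\partial_iG).$$

Here $\partial_i=\partial/\partial\lambda_i$, and $\mathrm{cov}_\lambda$ is the covariance over the index $i$ with weights $\lambda_i$.

*Upper bound.* Apply $t-1-\ln t\le(t-1)^2/t$ to $t=Y/\langle Y\rangle$. Since $Y\ge1$, this gives $\mathcal G[Y]\le\mathrm{Var}\,Y$. The inequality $y\ln^2y\le(y-1)^2$ gives

$$y_i(y_i^{q-1}-1)^2\le(q-1)^2y_1^{2q}R^2 .$$

By the Poincaré inequality on the sphere,

$$\mathrm{Var}\,Y\le\frac{4q^2}{n-1}\Big\langle\sum_i\lambda_i(y_i^{q-1}-1)^2\Big\rangle\le C_K\frac{q^2(q-1)^2w^2}{NM}=C_K\delta^2 .$$

*Lower bound.* We correlate $\ln Y$ with the purity. Let $V=N\,\mathrm{Tr}\rho^2-1\in[0,R^2]$. This quartic polynomial is invariant under local changes of basis. These act irreducibly on $\mathbb R^n$, so there is no invariant harmonic of degree two. Thus $V-\langle V\rangle$ is a spherical harmonic of degree four, with eigenvalue $4(n+2)$, and

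$$\mathrm{Cov}(G,V)=\frac2{n+2}\big\langle\mathrm{cov}_\lambda(\partial_iG,y_i)\big\rangle.\tag{12}$$

Taking $G=V$ gives $(n+2)\mathrm{Var}\,V=4\langle\mathrm{var}_\lambda\,y\rangle$. Equivalently,

$$(n+6)\mathrm{Var}\,V=4N^2\big(\langle\mathrm{Tr}\rho^3\rangle-\langle\mathrm{Tr}\rho^2\rangle^2\big).$$

With $\alpha=2/\beta$, the second and third Wishart moments give

$$\langle\mathrm{Tr}\rho^3\rangle-\langle\mathrm{Tr}\rho^2\rangle^2=\frac{(N-1)(M-1)(N+\alpha)(M+\alpha)}{(NM+\alpha)^2(NM+2\alpha)} .$$

Hence $\mathrm{Var}\,V\asymp M^{-2}$ and $\langle\mathrm{var}_\lambda\,y\rangle\asymp w^2$. Since $\mathrm{var}_\lambda\,y\le R^2$ and $\|R\|_4\le Cw$, there is an absolute constant $A$ such that the event $\{R\le Aw\}$ carries at least half of the last average.

Put $\bar y=\sum_i\lambda_iy_i\ge1$. Then

$$\mathrm{cov}_\lambda(y^{q-1},y)=\sum_i\lambda_i(y_i^{q-1}-\bar y^{\,q-1})(y_i-\bar y)\ge0 .$$

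On $\{R\le Aw\}$ we have $Y\le e^{AK}$, and the slope of $y^{q-1}$ between $y_i$ and $\bar y$ is at least $c_K(q-1)$. For $q\le2$ this follows from the mean value theorem. For $q>2$, convexity bounds the slope below by the slope between $1-b$ and $1$, where $b=\min(Aw,1)$. That slope is at least $(1-e^{-(q-1)b})/b\ge c_K(q-1)$. So (12) yields

$$\mathrm{Cov}(\ln Y,V)\ge c_K\frac{q(q-1)w^2}{NM}=\frac{c_K\delta}M .$$

Consider $f=1+a\delta M(V-\langle V\rangle)$. As $M\langle V\rangle\le CN$ and $\delta\le K^2/N$, this is a positive probability density when $a>0$ is small in terms of $K$. Jensen's inequality gives $\ln\langle Y\rangle\ge\langle f\ln Y\rangle-\langle f\ln f\rangle$, and $\langle f\ln f\rangle\le\mathrm{Var}\,f$. Therefore

$$\mathcal G[Y]\ge c_Ka\delta^2-Ca^2\delta^2 .$$

A small enough $a$ proves (11).

### 3.2. The upper bound at higher orders

Let $qw\ge2$. Then $q\ge2$ and $\Phi\asymp\min\{\phi(q),N\}$. Both entropies lie in $[0,\ln N]$, so $\Delta_q\le\ln N$. By (9), it remains to prove $\mathcal G[Z_q]\le CqL(q)$.

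Suppose first that $q\sigma\le1$, so that $qL(q)\asymp(q\sigma)^3$. Put $m=(q\sigma)^{-3/2}\ge1$ and $U=Z_q/\bar Z_q$. By (5) and Lemma 3, $\|U-1\|_r\le C_r/m$. We use

$$\mathcal G[Z_q]\le\langle U-1-\ln U\rangle .$$

On $\{U\ge1/2\}$ the integrand is at most $2(U-1)^2$. The complementary event has probability at most $Cm^{-6}$. There the integrand is at most $\ln\bar Z_q+q|u_1|$, whose $L^2$ norm is at most $C+\ln m$. Hence $\mathcal G[Z_q]\le Cm^{-2}=C(q\sigma)^3$.

Now let $q\sigma\ge1$. We have $e^{qu_1}\le Z_q\le e^{qu_+}Z_{1/\sigma}$ and $\|Z_{1/\sigma}\|_2\le C$. Lemma 1 gives

$$\mathcal G[Z_q]\le C+CqL(q)+Cq\sigma .$$

Since $\phi(q)\ge\phi(1/\sigma)=\sigma$, we have $1\le q\sigma\le CqL(q)$. This proves the upper bound in Theorem 1.

### 3.3. A lower bound from stretching the edge

We show that there are absolute constants $K_0$ and $c_1$ such that

$$\mathcal G[Z_q]\ge c_1\,qL(q)\qquad\text{if }qw\ge K_0\text{ and }N\ge K_0.\tag{13}$$

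The idea is to push the top eigenvalues outwards and compare the gain in $\ln Z_q$ with the cost in probability. Changes of variables of this kind are familiar from [13], and perturbing a measure to bound fluctuations from below is the method of [14].

Let $A\ge2$ be a large absolute constant, and put

$$K_0=A^3,\qquad p=\min\{q,1/(A\sigma)\},\qquad\ell=A/p,\qquad m=m(\ell).$$

Then $pw\ge A$ and $\sigma\le\ell\le w$.

By (5) and Lemma 3, with probability at least $1/2$ we have both $Z_p\ge\bar Z_p/2$ and $Z_{p/2}\le C\bar Z_p$, where $C$ does not depend on $A$. Also,

$$\sum_{u_i\le-\ell}e^{pu_i}\le e^{-A/2}Z_{p/2}.$$

So for large $A$, on this event the points $u_i>-\ell$ carry at least half of $Z_p$. Their share can only grow when $p$ is raised to $q$. We fix such an $A$, and obtain

$$\Big\langle Z_q^{-1}\sum_{u_i>-\ell}e^{qu_i}\Big\rangle\ge\frac14.\tag{14}$$

The unordered $u_i$ have density proportional to $e^{-H}$, where

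$$H(u)=\frac\beta2\sum_i(\Lambda e^{u_i}-Mu_i)-\beta\sum_{i<j}\ln\sinh\frac{|u_i-u_j|}2 .$$

For $s>0$ let $h(u)=s\min\{(u+2\ell)_+,\ell\}$, and write $h_i=h(u_i)$. Substitute $u_i\mapsto u_i+h_i$ in the integral for $\langle Z_q\rangle$. Jensen's inequality gives

$$\ln\langle Z_q\rangle\ge\Big\langle\ln Z_q(u+h)-H(u+h)+H(u)+\sum_i\ln(1+h'(u_i))\Big\rangle .$$

The function $\ln Z_q$ is convex in $u$. So by (14), the first term has average at least $\langle\ln Z_q\rangle+qs\ell/4$.

In the other terms, the part linear in $h$ has mean zero, because $\langle\sum_ih_i\,\partial H/\partial u_i\rangle=\langle\sum_ih'(u_i)\rangle$. To bound the remainder, put

$$\chi(r)=r-\ln(1+r)\le\min(r,r^2),\qquad r_{ij}=\frac{h_i-h_j}{u_i-u_j}\in[0,s].$$

The second derivative of $-\ln\sinh(t/2)$ is at most $1/t^2$, so each pair contributes at most $\beta\chi(r_{ij})$. Thus

$$\mathcal G[Z_q]\ge\frac{qs\ell}4-\Big\langle\frac{\beta\Lambda}2\sum_ie^{u_i}(e^{h_i}-1-h_i)+\beta\sum_{i<j}\chi(r_{ij})+\sum_i\chi(h'(u_i))\Big\rangle .$$

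The first sum is at most $e^{u_+}\mathcal N(2\ell)(e^{s\ell}-1-s\ell)$. A pair contributes only if its larger point exceeds $-2\ell$. If its smaller point is $u_j\le-4\ell$, then $r_{ij}\le2s\ell/|u_j|$. So the last two sums are together at most

$$C\,\mathcal N(2\ell)\sum_{j\ge0}\mathcal N(2^{j+2}\ell)\,\chi(2^{-j}s).$$

We have $\sum_j2^{3j/2}\chi(2^{-j}s)\le C\min\{s^2,s^{3/2}\}$. Lemmas 1 and 3 now give, for every $s>0$,

$$\mathcal G[Z_q]\ge\frac{qs\ell}4-Cm^2\min\{s^2,s^{3/2}\}-CMm\,(e^{s\ell}-1-s\ell).\tag{15}$$

Let $a>0$ be a small absolute constant. We choose $s$ in two ways.

1. If $q\le1/(A\sigma)$, then $q\ell=A$, and we take $s=a/m^2$. Since $\ell\le w$, we have $M\ell^2\le m$, so both negative terms are $O(a^2/m^2)$. Hence $\mathcal G[Z_q]\ge c/m^2\ge c(q\sigma)^3\ge cqL(q)$.

2. If $q>1/(A\sigma)$, then $m=A^3$, and we take $s\ell=\ln(1+a\phi(q))$. From $s\ell\le aq^2\sigma^3$ we get $s^{3/2}\le(s\ell/\sigma)^{3/2}\le\sqrt a\,qs\ell$. Also $M(e^{s\ell}-1-s\ell)\le Ms\ell\,a\phi(q)\le a\,qs\ell$. Hence $\mathcal G[Z_q]\ge qs\ell/8\ge aqL(q)/8$.

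This proves (13).

### 3.4. Restoring the trace constraint

Let $K\ge K_0$ be a large absolute constant. Suppose $N\ge K$ and $K/w\le q\le NM$. Then $\phi(q)\ge Kq/(NM)$, and concavity gives $L(q)\ge\frac q{NM}\ln(1+K)$. By (10), for large $K$,

$$\mathcal G[\tau^q]\le\frac{2qL(q)}{\ln(1+K)}\le\frac{c_1}2\,qL(q).$$

So (9) and (13) give $\Delta_q\ge c_1L(q)/2\ge c\ln(1+\Phi)$.

For the remaining cases we use $\mathrm{Tr}\rho^q\ge\rho_{11}^q$. The entry $\rho_{11}$ has a Beta law with parameters $b$ and $(N-1)b$, where now $b=\beta M/2$. Using $\ln t-1/t\le\psi(t)\le\ln t$,

$$\begin{aligned}\ln\langle(N\rho_{11})^q\rangle&=\int_0^q[\psi(b+t)-\psi(Nb+t)+\ln N]\,dt\\&\ge\int_0^q\ln\Big(1+\frac{(N-1)t}{Nb+t}\Big)dt-\frac qb .\end{aligned}$$

For $t\ge q/2$, the fraction inside the logarithm is at least $\frac18\min\{q/M,N\}$. Moreover, $\langle\ln\sum_iy_i^q\rangle\le\ln N+q\langle R\rangle$. Hence

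$$\Delta_q\ge\frac1{16}\ln\big(1+\min\{q/M,N\}\big)-Cw-\frac{\ln N}q.\tag{16}$$

Since $\Phi\le\min\{q/M,N\}$, this suffices whenever the two negative terms total at most half of the first term. Three cases are left.

- *$N\ge K$ and $q\ge NM$.* The negative terms are bounded, so (16) suffices if $K$ is large enough. We now fix $K$.
- *$N<K$, $qw\ge K'$ and $M\ge M_0$.* The negative terms total at most $C_Kw$, while $q/M\ge K'w/K$ and $w^2\le K/M_0$. So (16) suffices for large absolute constants $K'\ge K$ and $M_0$.
- *$N<K$, $qw\ge K'$ and $M<M_0$.* There are finitely many such pairs $(N,M)$. For each, $\Delta_q$ is continuous and positive on $[2,\infty)$ and tends to $\langle-\ln\lambda_1\rangle>0$. It is therefore bounded below, while $\Phi\le N<K$.

All other parameters satisfy $qw\le K'$ and are covered by (11). This proves Theorem 1. ∎

## 4. True average Rényi entropy ($N=M$)

Now $w=1$, $\sigma=N^{-2/3}$, $\Lambda=4N$ and $\bar Z_q=N4^{-q}\bar s(q)$. The definitions give

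$$\begin{aligned}(q-1)(\langle\mathcal S_q\rangle-\bar{\mathcal S}_q)&=\ln\bar Z_q-\langle\ln Z_q\rangle+q\langle\ln\tau\rangle\\&=(q-1)\Delta_q-\ln\frac{\langle Z_q\rangle}{\bar Z_q}+\ln\langle\tau^q\rangle.\end{aligned}\tag{17}$$

For bounded $N$, part (a) is immediate, because both entropies are bounded and $\epsilon_q\ge1/N$. We may thus take $N$ large.

### 4.1. Orders below $N^{2/3}$

Taking $G=1$ in (6) gives $D\langle g\rangle=\langle g^2\rangle-(2/\beta-1)z(\bar k'+\langle g'\rangle)$. Direct calculation shows that

$$-\frac{z\bar k'}D=\frac{2z-1-2\sqrt z\sqrt{z-1}}{4(z-1)}=\int\frac{\xi\,d\nu}{z-\xi},\qquad d\nu=\frac14\delta_1-\frac{\mathbf 1_{(0,1)}\,d\xi}{2\pi\sqrt{\xi(1-\xi)}} .$$

Up to an atom at zero, $\nu$ is the known first correction to the Marchenko–Pastur law [15]. We need it with an error that is uniform in $q$. Put

$$E(z)=\langle g\rangle-(2/\beta-1)\int\frac{\xi\,d\nu}{z-\xi}.$$

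Lemma 2 and Cauchy's estimate on discs of radius $c|\mathrm{Im}\,z|$ give $|\langle g^2\rangle|+|z\langle g'\rangle|\le C|z|^2/(\mathrm{Im}\,z)^2$ on $\mathcal C$. Also $|D|=4N|z(z-1)|^{1/2}$. On the sides meeting at $0$ we obtain $|E|\le C/(N\sqrt{|z|})$. On the sides meeting at $1$, using also the direct bound $|E|\le C/d$, we obtain

$$|E|\le Cd^{-1}\min\{1,(\sigma/d)^{3/2}\}.$$

Let $q\sigma\le1$, and average (7) with $F=z^{q-1}-1$. On $\mathcal C$ we have $|F|\le(q-1)|\ln z|$, so $\oint|FE|\,|dz|\le C(q-1)\sigma$. The last sum in (7) has mean at most $(q-1)\langle\mathcal N(0)u_+e^{qu_+}\rangle\le C(q-1)\sigma$. Since $\langle Z_1\rangle=\bar Z_1$, it follows that

$$\langle Z_q\rangle-\bar Z_q=(2/\beta-1)\,\nu_q+O((q-1)\sigma),\qquad\nu_q=\int_0^1\frac{(\xi-\xi^q)\,d\xi}{2\pi\sqrt{\xi(1-\xi)}}\asymp\frac{q-1}q .$$

Insert this in the second line of (17). Use (5), (10) and the bound $\Delta_q\le Cq^2/N^2$ from Theorem 1. For a small absolute constant $c_0$ and $1<q\le c_0N^{2/3}$, we get

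$$\langle\mathcal S_q\rangle=\bar{\mathcal S}_q-\Big(\frac2\beta-1\Big)\frac{\nu_q}{(q-1)\bar Z_q}+O\Big(q\sigma\,\frac{\sqrt q}N\Big),\qquad\frac{\nu_q}{(q-1)\bar Z_q}\asymp\frac{\sqrt q}N .$$

After decreasing $c_0$ if necessary, this proves (a) and (b) in this range.

### 4.2. Orders above $N^{2/3}$

Let $q\ge p:=c_0/\sigma\ge2$, so that $\epsilon_q\asymp\sigma$. We have $qu_1\le\ln Z_q\le(q/p)\ln Z_p$. Lemmas 1 and 3 give $|\langle\ln Z_q\rangle|\le Cq\sigma$, and (5) gives $|\ln\bar Z_q|\le Cq\sigma$. Also $\langle\ln\tau\rangle=o(\sigma)$. The first line of (17) now proves (a), and with it the upper bound in (b).

For the lower bound in (b), put $\sigma_*=(2N)^{-2/3}$ and $a_i=u_i/\sigma_*$, and define

$$\Psi_t^{(j)}(a)=\frac1t\ln\sum_{i\le j}e^{ta_i},\qquad\Psi_\infty^{(j)}(a)=a_1 .$$

Then $q^{-1}\ln Z_q=\sigma_*\Psi^{(N)}_{q\sigma_*}$. Let $t_0=p\sigma_*$, an absolute constant. By (17) and compactness, it suffices to prove the following: whenever $N\to\infty$ and $q\sigma_*\to t\in[t_0,\infty]$, the mean of $\Psi^{(N)}_{q\sigma_*}$ converges, and its limit is strictly larger for $\beta=1$ than for $\beta=2$.

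We use the results of Ramírez, Rider and Virág [16] on the operator

$$\mathcal H_\gamma=-\partial_x^2+x+\gamma\,\mathsf b'(x)$$

on $(0,\infty)$, with a Dirichlet condition at $0$ and $\mathsf b$ a Brownian motion. Its spectrum is discrete and is given by the variational principle, on a form domain that does not depend on $\gamma$ or $\mathsf b$. For each fixed $j$, the vector $(-a_1,\dots,-a_j)$ converges in law to the lowest $j$ eigenvalues of $\mathcal H_{2/\sqrt\beta}$. This operator was used in [17] to compare Tracy–Widom laws at different $\beta$.

For every index $t'\ge t_0$ we have

$$a_1\le\Psi_{t'}^{(j)}\le\Psi_{t'}^{(N)}\le Z_p/t_0,$$

so these variables are bounded in $L^2$. Since $\xi_j^{p/2}\le Z_{p/2}/j$, we also have

$$\Psi_{t'}^{(N)}-\Psi_{t'}^{(j)}\le\frac{e^{-t_0a_1}}{t_0}\sum_{i>j}\xi_i^p\le\frac{e^{-t_0a_1}Z_{p/2}^2}{t_0\,j}.$$

As $j\to\infty$, the right side tends to zero in probability, uniformly in $N$. Hence the mean of $\Psi^{(N)}_{q\sigma_*}$ converges to the finite number $\Omega(2/\sqrt\beta)$, where

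$$\Omega(\gamma)=\sup_j\big\langle\Psi_t^{(j)}(-\mathrm{spec}\,\mathcal H_\gamma)\big\rangle .$$

The Gibbs and Ky Fan variational principles give

$$\Psi_t^{(j)}(-\mathrm{spec}\,\mathcal H_\gamma)=\sup\ \sum_{i\le j}\pi_i\Big[-(f_i,\mathcal H_\gamma f_i)-\frac{\ln\pi_i}t\Big].$$

The supremum runs over probability vectors $\pi$ and orthonormal $f_1,\dots,f_j$ in the form domain, and the entropy term is absent for $t=\infty$. Each expression is affine in $\gamma$, so $\Omega$ is convex.

To see that $\Omega(2)>\Omega(0)$, take the maximizer for $\gamma=0$. The $f_i$ are then Airy eigenfunctions with eigenvalues $e_1<e_2<\cdots$. Because $e_i\asymp i^{2/3}$, the difference $\pi_1-\pi_2$ has a positive lower bound independent of $j\ge2$. The variable $\zeta=\int f_1f_2\,d\mathsf b$ is a nondegenerate centred Gaussian.

Rotate $f_1,f_2$ by an angle $\pm\vartheta$, choosing the favourable sign according to that of $\zeta$, and use the result as a trial state at $\gamma=2$. The diagonal noise terms have mean zero, and their coefficients do not depend on the sign. The mean gain over the value at $\gamma=0$ is therefore

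$$(\pi_1-\pi_2)\big[\,2\langle|\zeta|\rangle\sin2\vartheta-(e_2-e_1)\sin^2\vartheta\,\big].$$

For a small fixed $\vartheta>0$, this has a positive lower bound independent of $j$. Thus $\Omega(2)>\Omega(0)$, and convexity gives $\Omega(\sqrt2)<\Omega(2)$. This proves (b).

### 4.3. Orders proportional to $N$

For $x>4$, the largest eigenvalue obeys the large deviation law

$$-\frac1N\ln\mathrm{Prob}[x_1>Nx]\to\frac\beta2\int_4^x\sqrt{1-4/y}\;dy$$

(see [18], and [19] for a proof in a more general setting). With $x=4\cosh^2(s/2)$, the right side equals $\beta(\sinh s-s)$.

Let $q/(\beta N)\to\sinh v$. Since $\xi_1^q\le Z_q\le N\xi_1^q$, equations (9) and (10) and Lemma 1 give $\Delta_q=q^{-1}\ln\langle e^{qu_1}\rangle+o(1)$. Lemma 1 also supplies the moment condition in Varadhan's lemma. Hence

$$\Delta_q\to\sup_{s\ge0}\Big[2\ln\cosh\frac s2-\frac{\sinh s-s}{\sinh v}\Big].$$

The derivative of the bracket is $\tanh(s/2)\,(1-\sinh s/\sinh v)$, so the maximum is at $s=v$. This proves (c) and completes Theorem 2. ∎

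## 5. Conclusions

For real and complex random pure states, we have found the order of the error in the one-point formula (1) at every dimension and every $q>1$. The formula is asymptotically exact for $q\ll M$. It misses by a constant when $q$ is comparable to $M$, and by a fixed fraction of the maximal entropy when $q\ge NM$.

For $N=M$, the two observations of [1] carry over to the true average as follows.

1. Real states do have lower average entropy than complex ones, at all orders $q>1$ simultaneously, once $N$ is large. The true difference is at most of order $N^{-2/3}$. At $q\asymp N$, formula (1) instead shows a difference of order one, by Theorem 2(c).
2. The approach to (2) does slow down as $q$ grows, but only until $q\asymp N^{2/3}$. Deviations of larger order than $N^{-2/3}$ come from annealing.

Our constant $N_0$ is not explicit. We have not proved the ordering of the true averages for $N<N_0$ or for $N\ne M$.
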